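\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks,citecolor=blue}

\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inpr}[2]{\langle #1,#2\rangle}
\newcommand{\Cut}{\operatorname{Cut}}
\newcommand{\F}{\mathcal F}
\newcommand{\K}{\mathcal K}
\newcommand{\Y}{\mathcal Y}
\newcommand{\G}{\mathcal G}

\newtheorem{theorem}{\underline{Theorem}}[section]
\newtheorem{lemma}[theorem]{\underline{Lemma}}
\newtheorem{corollary}[theorem]{\underline{Corollary}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{\underline{Definition}}
\newtheorem{remark}[theorem]{\underline{Remark}}

\begin{document}

\title{Central Limit Theorems for Sample Fr\'echet Means of Stationary Ergodic Sequences: An Exact Criterion at a Nondegenerate Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}
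\maketitle

\begin{abstract}
Let $\lambda$ be a law with finite second moment on a complete Riemannian manifold, with a unique Fr\'echet mean $\mu$ at which the Fr\'echet function grows quadratically.
We show that a central limit theorem for the tangent vectors $\log_\mu X_k$ implies one for the sample Fr\'echet mean, for all stationary ergodic sequences with marginal $\lambda$, if and only if $\int e(x,\mu)^{-1}\lambda(dx)<\infty$.
Here $e(x,\mu)$ is the proportion by which the geodesic from $x$ to $\mu$ can be prolonged while remaining minimal.
If the integral is finite, the sample mean has an almost sure linearisation without any mixing assumption.
If it is infinite, there are reversible Markov chains with marginal $\lambda$ (hidden Markov chains if $\lambda$ has atoms) whose tangent vectors are martingale differences and whose sample means converge arbitrarily slowly.
No estimator that is consistent under uniform ergodicity then has a rate valid for all such chains.
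For densities bounded away from zero and infinity on a compact symmetric space, the criterion holds exactly when the space is simply connected.
On closed manifolds, if the Fr\'echet function has a positive definite second-order expansion at $\mu$, the strong mixing rate $o(1/k)$ restores the implication, while $O(1/k)$ does not in general.
\end{abstract}

\section{Introduction}

The asymptotic theory of a sample Fr\'echet mean $\mu_n$ rests on comparing $\log_\mu\mu_n$ with the ordinary average of the tangent vectors $\log_\mu X_k$, where $\mu$ is the population mean.
For independent observations this comparison is well understood.
It was made in \citep{bp} under smoothness assumptions on the squared distance.
Those assumptions fail when the observations approach the cut locus of $\mu$, but asymptotic normality survives under natural conditions, possibly with an extra term in the Hessian of the Fr\'echet function; see \citep{hh,hlw} and, for recent treatments, \citep{pal,nakabayashi}.
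Slower rates, known as smeariness, arise when this Hessian degenerates \citep{eh}.

For dependent observations, \citet{abuqrais} proved that a central limit theorem for the tangent vectors of a stationary ergodic Markov chain passes to the sample Fr\'echet mean.
His theorem requires the squared distances to be $C^2$ on a common neighbourhood of $\mu$, with an integrable bound on their Hessians.
\citet{rs} give finite-sample bounds under an upper curvature bound, and \citet{cl} treat $\beta$-mixing fields under a convexity condition on the support.
These settings keep the data away from the cut locus.
In his closing section, \citet{abuqrais} asks whether the strong law and a central limit theorem in the tangent space suffice for general stationary ergodic sequences, and he raises the problem of confidence regions.

We answer the first question with a necessary and sufficient condition, and show that the same condition governs the second.
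Suppose that the marginal law $\lambda$ has a finite second moment and a unique mean $\mu$ at which its Fr\'echet function grows quadratically.
Let $e(x,\mu)$ be the proportion by which the minimal geodesic from $x$ to $\mu$ can be prolonged beyond $\mu$ while remaining minimal.
Then the answer is affirmative for all stationary ergodic sequences with marginal $\lambda$ if and only if
\begin{equation}\label{eq:criterion}
\int_M\frac{\lambda(dx)}{e(x,\mu)}<\infty.
\end{equation}
No curvature bound, support restriction or density is assumed.

When \eqref{eq:criterion} holds, the comparison with the tangent average is valid almost surely.
When it fails, we construct reversible chains with marginal exactly $\lambda$ (hidden chains if $\lambda$ has atoms) whose tangent vectors are martingale differences.
Their tangent averages therefore have the same Gaussian limit as under independent sampling, and yet $\mu_n$ converges more slowly than any prescribed rate.
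This form of smeariness is caused by dependence alone.
Changing the procedure does not remove it.
Among procedures that are consistent under uniform ergodicity, no estimator has a rate, and no confidence region has positive asymptotic coverage, for all of these chains.

Both cases occur for standard models.
For densities bounded away from zero and infinity, \eqref{eq:criterion} holds on spheres of dimension at least two and on complex projective spaces, and it fails on tori, rotation groups and real projective spaces.
On closed manifolds, when the Fr\'echet function has a positive definite second-order expansion, we also show that the strong mixing rate $\alpha(k)=o(1/k)$ can replace \eqref{eq:criterion}, whereas $\alpha(k)=O(1/k)$ cannot.

Several ingredients come from earlier work.
Extendibility of geodesics was used as a sufficient condition for convergence rates of independent samples by \citet{alp} and \citet{lprs}.
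Theorem~12 of the latter, which averages a worst-case convexity coefficient, is the closest precursor of our sufficiency argument.
That argument also uses the domination device of \citet{maker}.
The main new step is necessity, which is in the spirit of the converse to dominated convergence of \citet{bd}.
It is classical that ergodic averages can converge arbitrarily slowly \citep{krengel}.
In our problem, however, the marginal law is prescribed and the tangent average must converge at the usual rate.

Section~\ref{sec:prelim} collects background material.
Section~\ref{sec:clt} proves the criterion and the mixing theorem.
Section~\ref{sec:appl} applies them to closed manifolds, to a random dynamical system on the circle and to confidence regions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Riemannian manifolds}

Throughout, $M$ is a complete connected smooth Riemannian manifold of dimension $m$, without boundary.
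It is called closed if it is compact.
We refer to \citep{sakai} for the following facts about the cut locus $\Cut(p)$.
The relation $x\in\Cut(p)$ is symmetric in $x$ and $p$.
If $x\notin\Cut(p)$, then $\log_px$ is well defined, and $d^2(\cdot,x)$ is smooth near $p$ with gradient $-2\log_px$ at $p$.

\begin{definition}
For $y\notin\Cut(x)$, the extendibility of the geodesic from $x$ to $y$ is
\begin{equation*}
e(x,y)=\sup\{t\geq0:\ s\mapsto\exp_x(s\log_xy)\text{ is minimal on }[0,1+t]\}\in(0,\infty].
\end{equation*}
\end{definition}

On a Hadamard manifold $e\equiv\infty$, and on the unit sphere $e=(\pi-d)/d$.

Fix $p\in M$ and put $Q_p(v,w)=d^2(\exp_pv,\exp_pw)$.
This function is smooth near $(0,0)$, where its Hessian in $v$ equals $2I$.
Choose $r>0$, less than the injectivity radius at $p$, such that on a neighbourhood of $\{\norm v,\norm w\leq r\}$ the function $Q_p$ is smooth and
\begin{equation}\label{eq:local}
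I\leq D_v^2Q_p\leq3I,\qquad Q_p(-w,w)=4\norm w^2.
\end{equation}
Taylor's formula at $v=0$ gives, for $\norm v,\norm w\leq r$,
\begin{equation}\label{eq:Q}
\tfrac12\norm v^2\leq Q_p(v,w)-\norm w^2+2\inpr vw\leq2\norm v^2.
\end{equation}
We also need the semiconcavity of squared distances.
After decreasing $r$, there is $C_0\geq1$ such that
\begin{equation}\label{eq:semiconcave}
d^2(\exp_pv,x)\leq\norm w^2-2\inpr vw+C_0(1+\norm w)\norm v^2
\end{equation}
whenever $\norm v\leq r$, $x=\exp_pw$ and $\norm w=d(p,x)$.
This is Lemma~3.1 of \citep{lh} combined with the first variation formula, and it requires no curvature bound.
If $M$ is closed, $r$ and $C_0$ can be chosen independently of $p$.

\subsection{Stationary sequences and Fr\'echet functions}

Let $\lambda$ be a probability measure on $M$ with finite Fr\'echet function $\F(p)=\int d^2(p,x)\lambda(dx)$, and let $\mu$ be a Fr\'echet mean, that is, a minimiser of $\F$.
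Write $\ell=\log_\mu$.
By Theorem~1.4 and Section~4 of \citep{lh},
\begin{equation}\label{eq:centred}
\lambda(\Cut(\mu))=0,\qquad\int\ell\,d\lambda=0.
\end{equation}
We call $\mu$ \emph{nondegenerate} if it is the only Fr\'echet mean and
\begin{equation*}
\liminf_{p\to\mu}\frac{\F(p)-\F(\mu)}{d^2(p,\mu)}>0.
\end{equation*}

For a stationary sequence $(X_k)$ with marginal $\lambda$, put
\begin{equation*}
\F_n(p)=\frac1n\sum_{k=1}^nd^2(p,X_k),\qquad\bar\ell_n=\frac1n\sum_{k=1}^n\ell(X_k),
\end{equation*}
and let $\mu_n$ be any measurable choice of minimiser of $\F_n$.
The functions $\F_n^{1/2}$ are $1$-Lipschitz, and $d(\mu_n,\mu)\leq2\F_n(\mu)^{1/2}$.
For an ergodic sequence, Birkhoff's theorem therefore gives $\F_n\to\F$ locally uniformly, and the distance from $\mu_n$ to the set of Fr\'echet means tends to zero, almost surely.
See \citep{jaffe} for more general strong laws.
The Lipschitz property also gives
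\begin{equation}\label{eq:gap}
\F_n(\mu)-\F_n(p)\leq\F_n(\mu)-\F_n(\mu_n)\leq2\F_n(\mu)^{1/2}\,d(\mu_n,\mu),\qquad p\in M.
\end{equation}

Our chains live on a nonatomic probability space $(\Y,\nu)$.
It is $(M,\lambda)$ if $\lambda$ has no atoms, and $(M\times[0,1],\lambda\otimes\mathrm{Leb})$ otherwise.
Functions on $M$ are regarded as functions on $\Y$, and the observation $X_k$ is the $M$-component of the state $Y_k$.

\begin{definition}
A \emph{centred chain} is a stationary, ergodic and reversible Markov chain on $\Y$, with invariant law $\nu$, whose kernel $\K$ satisfies $\K\ell=0$ $\nu$-almost everywhere.
\end{definition}

For a centred chain, the vectors $\ell(X_k)$ are stationary ergodic martingale differences.
They satisfy the central limit theorem, and its functional form, with covariance $\int\ell\otimes\ell\,d\lambda$ \citep[Section~18]{billingsley}.

\begin{definition}\label{def:consistent}
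A \emph{Doeblin sequence} is the $M$-component, assumed to have finite Fr\'echet function, of a stationary Markov chain on $\Y$ whose kernel and invariant law $\nu'$ satisfy $\K(y,\cdot)\geq\theta\nu'$ for some $\theta>0$ and all $y$.
The law $\nu'$ is arbitrary.
An estimator $T_n=T_n(X_1,\dots,X_n)$ is \emph{consistent} if, for every Doeblin sequence, its distance to the set of Fr\'echet means tends to zero in probability.
A confidence region $\mathcal C_n=\mathcal C_n(X_1,\dots,X_n)$ is \emph{consistent} if, for every Doeblin sequence, $P(p\in\mathcal C_n)\to0$ whenever $p$ is not a Fr\'echet mean.
\end{definition}

The estimator $\mu_n$ is consistent.
A ball around a consistent estimator, with radius tending to zero, is a consistent region.

Finally, we use Lyapunov's convexity theorem in the form given by \citet{dww}.
On a nonatomic probability space, let $g$ be an integrable function with values in a finite-dimensional space, and let $f_1,\dots,f_N\geq0$ be measurable with sum $1$.
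Then there is a measurable partition $A_1,\dots,A_N$ such that $\int_{A_j}g=\int f_jg$ for all $j$.

\begin{lemma}\label{lem:label}
With $g$ as above, for every Borel law on a Polish space there is a random element $W$ with that law such that $E[g\mid W]=E[g]$.
\end{lemma}

\begin{proof}
Apply the theorem to $(1,g)$ with $f_1=f_2=\frac12$, and repeat on each of the resulting sets.
This produces independent fair binary digits, given any finite number of which $g$ has mean $E[g]$.
By martingale convergence the same holds given all the digits.
Every Borel law on a Polish space is the law of a measurable function of these digits.
\end{proof}

\section{Central Limit Theorems}\label{sec:clt}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $M$ be a complete Riemannian manifold, and let $\lambda$ have a finite Fr\'echet function and a nondegenerate Fr\'echet mean $\mu$.
The following are equivalent.
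\begin{enumerate}
\item[(i)] $\int e(x,\mu)^{-1}\lambda(dx)<\infty$.
\item[(ii)] There is a positive definite operator $H$ on $T_\mu M$ such that, for every stationary ergodic sequence with marginal $\lambda$,
\begin{equation}\label{eq:linear}
\log_\mu\mu_n=2H^{-1}\bar\ell_n+o(\norm{\bar\ell_n})\qquad\text{almost surely}.
\end{equation}
\item[(iii)] For every stationary ergodic sequence with marginal $\lambda$ such that $\sqrt n\,\bar\ell_n$ has a Gaussian limit in distribution, so does $\sqrt n\log_\mu\mu_n$.
\item[(iv)] There are positive $\varepsilon_n\to0$ such that $d(\mu_n,\mu)=O_P(\varepsilon_n)$ for every Harris ergodic centred chain.
\item[(v)] There are a consistent estimator $T_n$ and positive $\varepsilon_n\to0$ such that $d(T_n,\mu)=O_P(\varepsilon_n)$ for every centred chain.
\item[(vi)] There is a consistent confidence region $\mathcal C_n$ with $\liminf_nP(\mu\in\mathcal C_n)>0$ for every centred chain.
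\end{enumerate}
\end{theorem}

The bounds in (iv)--(vi) are not required to be uniform over the chains.

We begin with a lemma that expresses (i) through the remainder in the first-order expansion of the squared distance.
Take $r$ and $C_0$ as in Section~\ref{sec:prelim} with $p=\mu$.
For $x\notin\Cut(\mu)$ and $\norm v\leq r$, define
\begin{equation*}
R(v;x)=d^2(\exp_\mu v,x)-d^2(\mu,x)+2\inpr v{\ell(x)},
\end{equation*}
and write $R_n(v)=n^{-1}\sum_{k=1}^nR(v;X_k)$, so that
\begin{equation}\label{eq:Fn}
\F_n(\exp_\mu v)-\F_n(\mu)=-2\inpr v{\bar\ell_n}+R_n(v).
\end{equation}
Put
\begin{equation*}
b(x)=C_0(1+d(\mu,x)),\qquad\Gamma(x)=\sup_{0<\norm v\leq r}\frac{\max\{-R(v;x),0\}}{\norm v^2}.
\end{equation*}
Then $b\in L^2(\lambda)$, and \eqref{eq:semiconcave} gives
\begin{equation}\label{eq:twosided}
-\Gamma(x)\norm v^2\leq R(v;x)\leq b(x)\norm v^2.
\end{equation}
The ratio $R(v;x)/\norm v^2$ is the hugging function of \citet{lprs}.
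The first inequality below is a local form of their lower bound for it.

\begin{lemma}\label{lem:envelope}
For $x\notin\Cut(\mu)$,
\begin{equation*}
\Gamma(x)\leq2\max\Big\{\frac1{e(x,\mu)},\frac{d(\mu,x)}r\Big\},\qquad
\frac1{e(x,\mu)}\leq2\max\Big\{\Gamma(x),\frac{d(\mu,x)}r\Big\}.
\end{equation*}
In particular, \eqref{eq:criterion} holds if and only if $\Gamma\in L^1(\lambda)$.
\end{lemma}

\begin{proof}
The case $x=\mu$ is trivial, so let $w=\ell(x)$ and $\rho=\norm w>0$.

Put $t=\min\{e(x,\mu),r/\rho\}$ and $z=\exp_\mu(-tw)$, so that $d(x,z)=(1+t)\rho$.
For $p=\exp_\mu v$ with $\norm v\leq r$, the triangle and Cauchy--Schwarz inequalities and \eqref{eq:Q} give
\begin{equation*}
(1+t)\rho^2\leq d^2(p,x)+\frac{d^2(p,z)}t\leq d^2(p,x)+t\rho^2+2\inpr vw+\frac2t\norm v^2.
\end{equation*}
Thus $R(v;x)\geq-2\norm v^2/t$, which is the first inequality.

For the second, put $t=\min\{1/(2\Gamma(x)),r/(2\rho)\}$ and $z=\exp_\mu(-tw)$.
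Suppose that $d(p,z)<t\rho$.
Then $p=\exp_\mu v$ with $\norm v<r$, and the lower bound in \eqref{eq:Q} gives
\begin{equation*}
-2\inpr vw>\frac{\norm v^2}{2t}\geq\Gamma(x)\norm v^2.
\end{equation*}
Hence $d^2(p,x)=\rho^2-2\inpr vw+R(v;x)>\rho^2$.
The open ball of radius $t\rho$ about $z$ is therefore disjoint from the closed ball of radius $\rho$ about $x$.
It follows that $d(x,z)\geq(1+t)\rho$, that is, $e(x,\mu)\geq t$.
\end{proof}

\subsection{Linearisation under ergodicity alone}

Let $H(x)$ be the Riemannian Hessian of $d^2(\cdot,x)$ at $\mu$, for $x\notin\Cut(\mu)$.

\begin{theorem}\label{thm:linear}
Let $\lambda$ have a finite Fr\'echet function and a unique Fr\'echet mean $\mu$, and assume \eqref{eq:criterion}.
Then $H=\int H(x)\lambda(dx)$ exists and
\begin{equation}\label{eq:taylor}
\F(\exp_\mu v)=\F(\mu)+\tfrac12\inpr v{Hv}+o(\norm v^2).
\end{equation}
If $\mu$ is nondegenerate, or equivalently if $H$ is invertible, then \eqref{eq:linear} holds for every stationary ergodic sequence with marginal $\lambda$.
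In particular, if $\sqrt n\,\bar\ell_n\to N_m(0,\Sigma)$ in distribution, then
\begin{equation}\label{eq:clt}
\sqrt n\log_\mu\mu_n\longrightarrow N_m(0,4H^{-1}\Sigma H^{-1})\qquad\text{in distribution}.
\end{equation}
\end{theorem}

We first isolate a standard comparison of minimisers; compare the proof of Theorem~5.23 in \citep{vdv}.

\begin{lemma}\label{lem:argmin}
Let $H\geq hI$ with $h>0$, and let $0<\varepsilon\leq h/8$ and $a\geq0$.
Suppose that $u_n=2H^{-1}\bar\ell_n$ and $v_n=\log_\mu\mu_n$ both lie in a subset of $\{\norm v\leq r\}$ on which
\begin{equation*}
\abs{R_n(v)-\tfrac12\inpr v{Hv}}\leq\varepsilon(\norm v^2+a).
\end{equation*}
Then $\norm{v_n-u_n}^2\leq12\varepsilon h^{-1}(\norm{u_n}^2+a)$.
\end{lemma}

\begin{proof}
Insert \eqref{eq:Fn} into $\F_n(\mu_n)\leq\F_n(\exp_\mu u_n)$ and complete the square.
This gives
\begin{equation*}
\tfrac h2\norm{v_n-u_n}^2\leq\varepsilon(\norm{v_n}^2+\norm{u_n}^2+2a)\leq\varepsilon(2\norm{v_n-u_n}^2+3\norm{u_n}^2+2a),
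\end{equation*}
and the first term on the right can be absorbed on the left.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
For $x\notin\Cut(\mu)$ and $0<\delta\leq r$, let
\begin{equation*}
\omega_\delta(x)=\sup_{0<\norm v\leq\delta}\frac{\abs{R(v;x)-\frac12\inpr v{H(x)v}}}{\norm v^2}.
\end{equation*}
Since $d^2(\cdot,x)$ is smooth near $\mu$, we have $\omega_\delta(x)\to0$ as $\delta\to0$.
By \eqref{eq:twosided}, both $\norm{H(x)}_{\mathrm{op}}$ and $\omega_\delta(x)$ are at most $2(\Gamma(x)+b(x))$, which is integrable by Lemma~\ref{lem:envelope}.
Hence $H$ exists and $\int\omega_\delta\,d\lambda\to0$.
Together with \eqref{eq:centred}, this proves \eqref{eq:taylor}.

Apply Birkhoff's theorem to $H(\cdot)$ and to the functions $\omega_{r/j}$, $j\geq1$.
Almost surely, for every $\varepsilon>0$ there is $\delta>0$ such that, for all large $n$,
\begin{equation}\label{eq:uniform}
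\abs{R_n(v)-\tfrac12\inpr v{Hv}}\leq\varepsilon\norm v^2\qquad\text{for all }\norm v\leq\delta.
\end{equation}
Also $\mu_n\to\mu$ and $\bar\ell_n\to0$ almost surely.
Lemma~\ref{lem:argmin} with $a=0$ now yields \eqref{eq:linear}, and Slutsky's theorem yields \eqref{eq:clt}.
\end{proof}

The integrable Hessian bound in Theorem~3.1 of \citep{abuqrais}, taken in normal coordinates, implies $\Gamma\in L^1(\lambda)$ by Taylor's formula.
So Theorem~\ref{thm:linear} contains that case.
Because \eqref{eq:linear} holds path by path, it also transfers limit laws with other normalisations and laws of the iterated logarithm.
For a Markov chain it holds from $\lambda$-almost every starting point.

\begin{remark}
Nondegeneracy cannot be dropped.
Suppose that \eqref{eq:criterion} holds, that $Hu=0$ for a unit vector $u$, and that $\int\inpr u\ell^2d\lambda>0$.
If $\sqrt n\,d(\mu_n,\mu)$ were tight for independent observations, then by \eqref{eq:Fn} and \eqref{eq:uniform} so would be $n(\F_n(\mu)-\F_n(\mu_n))$.
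But testing $v=\pm tu/\sqrt n$ shows that this quantity is at least $2t\abs{\inpr u{\sqrt n\,\bar\ell_n}}-o(1)$ for every $t>0$.
\end{remark}

\subsection{Arbitrarily slow convergence when the criterion fails}

\begin{theorem}\label{thm:slow}
Let $\lambda$ have a finite Fr\'echet function, and let $\mu$ be a Fr\'echet mean for which \eqref{eq:criterion} fails.
Let $\varepsilon_n\to0$ be positive, and let $\mathcal C_n$ be a consistent confidence region.
\begin{enumerate}
\item[(a)] There is a centred chain for which
\begin{equation*}
\frac{d(\mu_n,\mu)}{\varepsilon_n}\to\infty\quad\text{almost surely},\qquad\liminf_{n\to\infty}P(\mu\in\mathcal C_n)=0.
\end{equation*}
\item[(b)] There are a Harris ergodic centred chain, with a strictly positive transition density relative to $\nu$, and integers $n_k\to\infty$ such that $d(\mu_{n_k},\mu)/\varepsilon_{n_k}\to\infty$ almost surely.
\end{enumerate}
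\end{theorem}

If $T_n$ is a consistent estimator, we may take for $\mathcal C_n$ the ball of radius $\varepsilon_n$ about $T_n$.
Part (a) then gives $\limsup_nP(d(T_n,\mu)\geq\varepsilon_n)=1$.

The idea is to cut $\lambda$ into pieces on each of which $\ell$ has mean zero, although $\mu$ is not the Fr\'echet mean of any piece.
A chain that lingers on such pieces displaces $\mu_n$ without biasing $\bar\ell_n$.
For $0<\norm v\leq r$, put
\begin{equation*}
q_v=-\frac{R(v;\cdot)}{\norm v^2},\qquad\bar b=\int b\,d\lambda,\qquad g=(\ell,\,b-\bar b).
\end{equation*}
Each $q_v$ is bounded in absolute value by a multiple of $b$.
Moreover $q_v+b\geq0$, $b\geq1$ and $\norm g\leq(2+\bar b)b$.

\begin{lemma}\label{lem:decomp}
Let $\nu'$ be a probability measure with a bounded density relative to $\nu$, such that $\int g\,d\nu'=0$ and $\int\Gamma\,d\nu'=\infty$.
For every $A>0$ there are a finite partition of $\Y$ into sets $A_j$ of positive $\nu'$-measure, and vectors $0<\norm{v_j}\leq r$, such that for every $j$
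\begin{equation*}
\int_{A_j}g\,d\nu'=0,\qquad\int_{A_j}q_{v_j}\,d\nu'\geq A\,\nu'(A_j).
\end{equation*}
\end{lemma}

\begin{proof}
All integrals are with respect to $\nu'$.
Let $V$ be the linear span of the essential range of $g$.
The operator $T=\int(1+\norm g)^{-1}g\otimes g$ is positive definite on $V$.
Hence $\psi=(1+\norm g)^{-1}T^{-1}g$ is essentially bounded, and
\begin{equation}\label{eq:dual}
\int\inpr c\psi\,g=c,\qquad c\in V.
\end{equation}

Let $(v_j)$ be dense in $\{0<\norm v\leq r\}$, and fix $B>0$.
For $N\geq1$, partition the set $\{\max_{j\leq N}q_{v_j}\geq Bb\}$ into sets $D_j$ according to the first index attaining the maximum.
Discard the indices for which $D_j$ is null.
Put
\begin{equation*}
a_j=\int_{D_j}(q_{v_j}+b)\geq B\int_{D_j}b,\qquad a=\sum_ja_j.
\end{equation*}
We have $a\geq\int\max\{0,q_{v_1},\dots,q_{v_N}\}-B\bar b$, and the integrand increases to $\Gamma$.
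So we can fix $N$ with $a\geq B$.

We next correct the indicators of the $D_j$ so that they become orthogonal to $g$.
Let $c_j=\int_{D_j}g$ and
\begin{equation*}
h_j=\mathbf 1_{D_j}+\norm\psi_\infty\norm{c_j}-\inpr{c_j}\psi.
\end{equation*}
Then $h_j\geq\mathbf 1_{D_j}$, and $\int h_jg=0$ by \eqref{eq:dual}.
There is a constant $C\geq1$, independent of $B$ and $N$, such that
\begin{equation*}
\sum_jh_j\leq1+2\norm\psi_\infty\int\norm g\leq C,\qquad\int h_j\leq C\int_{D_j}b\leq\frac{Ca_j}B.
\end{equation*}
The functions
\begin{equation*}
f_j=\frac{h_j}C+\frac{a_j}a\Big(1-\sum_i\frac{h_i}C\Big)
\end{equation*}
are therefore nonnegative with sum $1$, and they satisfy $\int f_jg=0$ and $0<\int f_j\leq2a_j/B$.
Since $q_{v_j}+b\geq0$,
\begin{equation*}
\int f_j(q_{v_j}+b)\geq\frac{a_j}C\geq\frac B{2C}\int f_j.
\end{equation*}
Also $\int f_jb=\bar b\int f_j$.
The choice $B=2C(A+\bar b)$ thus gives $\int f_jq_{v_j}\geq A\int f_j$.
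Lyapunov's theorem, applied to $(1,g,q_{v_1},\dots,q_{v_N})$, replaces the $f_j$ by the indicators of a partition.
\end{proof}

\begin{lemma}\label{lem:cells}
Suppose that \eqref{eq:criterion} fails.
There is a partition of $\Y$ into sets $\Y_k$, $k\geq1$, with $\nu(\Y_k)=2^{-k}$, and a finite partition of each $\Y_k$ into cells $\Y_{kj}$ of positive measure, with the following property.
For some vectors $0<\norm{v_{kj}}\leq r$, the laws $\nu_{kj}=\nu(\cdot\mid\Y_{kj})$ satisfy
\begin{equation}\label{eq:cells}
\int\ell\,d\nu_{kj}=0,\qquad\int b\,d\nu_{kj}=\bar b,\qquad\int q_{v_{kj}}\,d\nu_{kj}\geq4^k(\bar b+3).
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:envelope}, $\Gamma$ is finite almost everywhere and is not integrable.
On each non-null set $\{i\leq\Gamma<i+1\}$, $i=0,1,\dots$, apply Lemma~\ref{lem:label} to $g$ and to the law giving mass $2^{-k}$ to $k\geq1$.
This defines a variable $Z$ on $\Y$ which is independent of $\lfloor\Gamma\rfloor$ and satisfies $E_\nu[g\mid Z]=0$.
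The sets $\Y_k=\{Z=k\}$ have measure $2^{-k}$, and $\int_{\Y_k}\Gamma\,d\nu=\infty$.
Now apply Lemma~\ref{lem:decomp} to $\nu(\cdot\mid\Y_k)$ with $A=4^k(\bar b+3)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:slow}]
Fix the cells of Lemma~\ref{lem:cells}, let $Z=k$ on $\Y_k$, and put $\delta_k=\min_j\norm{v_{kj}}^2>0$.

\medskip\noindent\emph{Part (a): the labels.}
Let $\pi_k$ be the law giving mass $2^k\nu(\Y_{kj})$ to $j$.
We define a sequence $W=(W_i)_{i\geq1}$ of functions on $\Y$, cell by cell.
On $\Y_{kj}$, set $W_k=j$.
Use Lemma~\ref{lem:label} to choose $(W_i)_{i\neq k}$ there, with law $\bigotimes_{i\neq k}\pi_i$ under $\nu_{kj}$, so that conditioning on it leaves the three means in \eqref{eq:cells} unchanged.
Given $Z=k$, the sequence $W$ has law $\bigotimes_i\pi_i$, whatever the value of $k$.
Thus $Z,W_1,W_2,\dots$ are independent under $\nu$, and
\begin{equation*}
E_\nu[\ell\mid Z,W]=0,\qquad E_\nu[b\mid Z,W]=\bar b.
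\end{equation*}
For $y\in\Y$ with $M$-component $x$, write $v=v_{k,W_k(y)}$ and define
\begin{equation*}
\Phi_k(y)=\frac{d^2(\mu,x)-d^2(\exp_\mu v,x)}{\norm v^2}=q_v(x)+\frac{2\inpr v{\ell(x)}}{\norm v^2}.
\end{equation*}
Then $\sigma_k^2=\int\Phi_k^2\,d\nu$ is finite.
The conditional mean $E_\nu[\Phi_k\mid Z,W]$ is at least $4^k(\bar b+3)$ on $\{Z=k\}$, and at least $-\bar b$ elsewhere.
Hence
\begin{equation}\label{eq:Phi}
E_\nu[\Phi_k\mid W]\geq2^k(\bar b+3)-\bar b\geq2.
\end{equation}

\medskip\noindent\emph{The chain.}
Let $\G_i=\sigma(W_i,W_{i+1},\dots)$, and let $P_i$ be the kernel given by a regular conditional distribution of $\nu$ given $(W_i,W_{i+1},\dots)$.
On $L^2(\nu)$, the operator $P_i$ is the orthogonal projection $E_\nu[\,\cdot\mid\G_i]$.
For numbers $1=\theta_0>\theta_1>\cdots$ decreasing to zero, to be chosen below, define
\begin{equation*}
\K=\sum_{i\geq1}(\theta_{i-1}-\theta_i)P_i.
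\end{equation*}
This kernel is reversible with respect to $\nu$, and $\K\ell=0$.
If $\K f=f$ in $L^2(\nu)$, then $\norm{P_if}_2=\norm f_2$ for all $i$.
So $f$ is measurable with respect to every $\G_i$ up to null sets, and it is constant by Kolmogorov's zero--one law.
The stationary chain $(Y_t)_{t\geq0}$ is therefore a centred chain.

Realise it by drawing independent indices $I_t$ with $P(I_t>i)=\theta_i$ and using $P_{I_t}$ at step $t$.
If $I_t\leq k$, that step preserves $(W_i)_{i\geq k}$ almost surely.
Let $Y^{(k)}$ be the chain, also started from $\nu$, that uses $\min\{I_t,k\}$ in place of $I_t$.
Its law depends only on $\theta_0,\dots,\theta_{k-1}$.
It can be coupled to agree with $Y$ up to time $n$ with probability at least $1-n\theta_k$.

\medskip\noindent\emph{Choice of the $\theta_k$.}
First fix strictly increasing integers $N_k$ such that
\begin{equation*}
4\sigma_k^2/N_k\leq2^{-k},\qquad\varepsilon_n\leq\delta_k/k\quad\text{for all }n\geq N_k.
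\end{equation*}
Suppose that $\theta_0,\dots,\theta_{k-1}$ have been chosen.
Condition $Y^{(k)}$ on its conserved quantity $(W_i)_{i\geq k}=w$.
For almost every $w$, the result is a stationary chain whose invariant law is the corresponding conditional law $\nu_w$.
On the fibre over $w$ its kernel is at least $\theta_{k-1}\nu_w$, and off the fibre we may redefine the kernel to be $\nu_w$.
For almost every $w$, the law $\nu_w$ has a finite Fr\'echet function, and $\int\Phi_k\,d\nu_w\geq2$ by \eqref{eq:Phi}.
The conditioned observations thus form a Doeblin sequence for which $\mu$ is not a Fr\'echet mean.
By consistency and bounded convergence, $P(\mu\in\mathcal C_n)\to0$ under $Y^{(k)}$.
Choose $n_k\geq k$ at which this probability is at most $2^{-k}$, and then choose
\begin{equation*}
0<\theta_k<\min\{\theta_{k-1},\ 2^{-k}/n_k,\ 2^{-k}/N_{k+1}\}.
\end{equation*}
By the coupling, $P(\mu\in\mathcal C_{n_k})\leq2^{1-k}$ under $Y$.
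This proves the assertion about $\mathcal C_n$.

\medskip\noindent\emph{The sample mean.}
The sums $M_n^{(k)}=\sum_{t=1}^n(\Phi_k(Y_t)-\K\Phi_k(Y_{t-1}))$ form a martingale with second moment at most $n\sigma_k^2$.
Doob's inequality on dyadic blocks gives
\begin{equation*}
P\big(\abs{M_n^{(k)}}\geq n\text{ for some }n\geq N_k\big)\leq\sum_{i\geq0}\frac{2^{i+1}N_k\sigma_k^2}{(2^iN_k)^2}\leq2^{-k}.
\end{equation*}
The probability that $W_k(Y_t)$ changes by time $N_{k+1}$ is also at most $2^{-k}$.
By the Borel--Cantelli lemma, almost surely neither event occurs for large $k$.
Now $\K\Phi_k\geq2$ by \eqref{eq:Phi}.
So for large $k$ and $N_k\leq n\leq N_{k+1}$, with $v=v_{k,W_k(Y_0)}$,
\begin{equation*}
\F_n(\mu)-\F_n(\exp_\mu v)=\frac{\norm v^2}n\sum_{t=1}^n\Phi_k(Y_t)\geq\delta_k\geq k\varepsilon_n.
\end{equation*}
Since $\F_n(\mu)\to\F(\mu)$ almost surely, \eqref{eq:gap} completes the proof of (a).

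\medskip\noindent\emph{Part (b).}
For each $k$, choose an integer $L_k\geq2$ so large that, with $n_k=4^kL_k$,
\begin{equation*}
\varepsilon_{n_k}\leq\delta_k/k,\qquad4\F(\mu)/(n_k\delta_k)\leq2^{-k}.
\end{equation*}
We also require, for each $j$, that the average of $q_{v_{kj}}+b$ over $L_k$ independent draws from $\nu_{kj}$ be at least $4^k(\bar b+3)$ with probability at least $\frac12$.
This is possible by \eqref{eq:cells} and the law of large numbers.
Put $z=\sum_k2^{-k}/L_k$ and $\zeta=z^{-1}\sum_kL_k^{-1}\nu|_{\Y_k}$, and define
\begin{equation*}
\K(y,\cdot)=(1-L_k^{-1})\,\nu_{kj}+L_k^{-1}\zeta,\qquad y\in\Y_{kj}.
\end{equation*}
This kernel has a symmetric positive density relative to $\nu$, and $\K\ell=0$ by \eqref{eq:cells}.
From every starting point the chain eventually regenerates with law $\zeta$, so it is Harris ergodic.

The cycles between regenerations are independent and identically distributed.
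A cycle lies in a cell of $\Y_k$ with probability $2^{-k}/(zL_k)$.
Given the cell $\Y_{kj}$, it consists of independent draws from $\nu_{kj}$, and their number is an independent geometric variable with mean $L_k$.
The mean cycle length is $1/z$.
So almost surely, for large $n$, the first $\lceil zn/2\rceil$ full cycles end by time $n$.

Call a cycle $k$-good if it lies in some $\Y_{kj}$, has length at least $L_k$, and the average of $q_{v_{kj}}+b$ over its first $L_k$ states is at least $4^k(\bar b+3)$.
Since $(1-1/L_k)^{L_k-1}\geq\frac13$, this has probability at least $2^{-k}/(6zL_k)$.
The probability that none of the first $\lceil zn_k/2\rceil$ cycles is $k$-good is thus at most $\exp(-2^k/12)$.
Moreover $E\norm{\bar\ell_n}^2=\F(\mu)/n$, so $P(4\norm{\bar\ell_{n_k}}^2>\delta_k)\leq2^{-k}$.

It follows that almost surely, for large $k$ and $n=n_k$, the sample contains a $k$-good cycle, $4\norm{\bar\ell_n}^2\leq\delta_k$, and $n^{-1}\sum_{t\leq n}b(X_t)\leq\bar b+1$.
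Let $v=v_{kj}$ correspond to the good cycle.
Using \eqref{eq:Fn} and $q_v+b\geq0$, we obtain
\begin{equation*}
\F_n(\mu)-\F_n(\exp_\mu v)\geq\norm v^2\Big(\frac{L_k}n4^k(\bar b+3)-(\bar b+1)\Big)-2\norm v\norm{\bar\ell_n}\geq\norm v^2\geq k\varepsilon_n.
\end{equation*}
Again \eqref{eq:gap} completes the proof.
\end{proof}

The inductive choice of the $\theta_k$ is a diagonal argument of a kind familiar in estimation for ergodic processes; see, for example, \citep{mw}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Theorem~\ref{thm:linear} shows that (i) implies (ii), and Slutsky's theorem shows that (ii) implies (iii).
By the martingale central limit theorem and the strong law, (iii) implies (iv) and (v), with $T_n=\mu_n$ and $\varepsilon_n=n^{-1/2}$.
If (v) holds, the ball of radius $\sqrt{\varepsilon_n}$ about $T_n$ satisfies (vi).
Finally, if (i) fails, then (iv) fails by Theorem~\ref{thm:slow}(b) and (vi) fails by Theorem~\ref{thm:slow}(a).
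\end{proof}

\subsection{CLT based on a strong mixing rate}

When \eqref{eq:criterion} fails, the dependence has to be restricted.
For the two-sided extension of a stationary sequence, let $\alpha(k)$ be the supremum of $\abs{P(A\cap B)-P(A)P(B)}$ over $A\in\sigma(X_i:i\leq0)$ and $B\in\sigma(X_i:i\geq k)$.
In the next theorem, $H$ is defined by \eqref{eq:taylor}.
It may contain the cut locus term of \citep{hlw}, and then it differs from $\int H(x)\lambda(dx)$.

\begin{theorem}\label{thm:mixing}
Let $M$ be closed.
Suppose that $\lambda$ has a unique Fr\'echet mean $\mu$ and that \eqref{eq:taylor} holds for some positive definite $H$.
For every stationary sequence with marginal $\lambda$ and $k\alpha(k)\to0$,
\begin{equation*}
\log_\mu\mu_n=2H^{-1}\bar\ell_n+o_P\big(\norm{\bar\ell_n}+n^{-1/2}\big).
\end{equation*}
In particular, $\sqrt n\,\bar\ell_n\to N_m(0,\Sigma)$ in distribution implies \eqref{eq:clt}.
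\end{theorem}

\begin{proof}
At each point of the normal chart, \eqref{eq:semiconcave} provides a smooth upper support function for $d^2(\cdot,x)$.
Its second derivatives are bounded uniformly in $x$ and in the point.
Hence there is $C_1$ such that $G(v;x)=C_1\norm v^2-R(v;x)$ is convex on $\{\norm v<r\}$ for all $x\notin\Cut(\mu)$.
It vanishes to first order at $0$, and $\int R(v;x)\lambda(dx)\geq0$.
Writing $G(v)$ for its $\lambda$-mean and $G_n(v)$ for its sample mean, we therefore have
\begin{equation*}
0\leq G(v;x)\leq C_2\norm v,\qquad G(v)\leq C_1\norm v^2,\qquad\int G(v;x)^2\lambda(dx)\leq C_1C_2\norm v^3.
\end{equation*}

Fix an integer $j\geq1$, and let $U_k=E[G(v;X_k)\mid X_i,\ i\leq k-j]$.
The variables $G(v;X_k)-U_k$ are orthogonal at lags of $j$ or more.
The covariance inequality for bounded variables \citep{ibragimov}, applied to $G(v;X_k)$ and the sign of $U_k-G(v)$, gives $E\abs{U_k-G(v)}\leq4C_2\norm v\alpha(j)$.
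Thus
\begin{equation}\label{eq:L1}
E\abs{G_n(v)-G(v)}\leq C\Big(\big(j\norm v^3/n\big)^{1/2}+\norm v\alpha(j)\Big).
\end{equation}

Fix $\varepsilon>0$.
There are a finite subset $\mathcal N$ of $\{\norm u<3\}$ and $\eta>0$ with the following property.
If $f$ and $f'$ are convex on this ball, $0\leq f\leq9C_1$, and $\abs{f-f'}\leq\eta$ on $\mathcal N$, then $\abs{f-f'}\leq\varepsilon$ on $\{\norm u\leq1\}$.
This follows by contradiction from two facts \citep[Theorems~10.8 and~10.9]{rockafellar}.
A bounded sequence of convex functions has a locally uniformly convergent subsequence, and convex functions converging on a dense set converge locally uniformly.

Apply this property to $f(u)=G(su)/s^2$ and $f'(u)=G_n(su)/s^2$ at each of the scales $s=2^in^{-1/2}\leq r/3$, $i\geq0$.
By \eqref{eq:L1} and Markov's inequality, the probability that $\sup_{\norm v\leq s}\abs{G_n(v)-G(v)}>\varepsilon s^2$ at one of these scales is at most
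\begin{equation*}
C_\varepsilon\sum_s\Big(\Big(\frac j{ns}\Big)^{1/2}+\frac{\alpha(j)}s\Big)\leq C_\varepsilon'\Big(\Big(\frac j{\sqrt n}\Big)^{1/2}+\sqrt n\,\alpha(j)\Big).
\end{equation*}
Take $j=\lceil\tau\sqrt n\rceil$, let $n\to\infty$, and then let $\tau\to0$.
We find that, with probability tending to one,
\begin{equation*}
\abs{R_n(v)-E[R_n(v)]}\leq\varepsilon(4\norm v^2+1/n)\qquad\text{for all }\norm v\leq r/6.
\end{equation*}
By \eqref{eq:taylor}, $E[R_n(v)]=\frac12\inpr v{Hv}+o(\norm v^2)$.
Strong mixing implies ergodicity, so $\mu_n\to\mu$ and $\bar\ell_n\to0$.
Since $\varepsilon$ is arbitrary, Lemma~\ref{lem:argmin} with $a=1/n$ gives the result.
\end{proof}

If $\sum_k\alpha(k)<\infty$, then $k\alpha(k)\to0$ and the bounded vectors $\ell(X_k)$ satisfy the central limit theorem \citep{ibragimov}, so \eqref{eq:clt} holds.
A related expansion for sample quantiles under this summability condition is due to \citet{sw}.
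Theorem~\ref{thm:circle} below shows that $o(1/k)$ cannot be replaced by $O(1/k)$.

\section{Applications}\label{sec:appl}

\subsection{The criterion on closed manifolds}

Let $M$ be closed.
For a unit vector $u\in T_\mu M$, let $c(u)$ be the last time up to which $t\mapsto\exp_\mu(tu)$ is minimal.
The function $c$ is positive and continuous.

\begin{theorem}\label{thm:geometry}
Let $M$ be closed and let $\mu$ be a Fr\'echet mean of $\lambda$.
Suppose that, on a neighbourhood of $\Cut(\mu)$, the law $\lambda$ has a volume density bounded away from zero and infinity.
Then \eqref{eq:criterion} holds if and only if $D\exp_\mu$ is singular at $c(u)u$ for every unit vector $u$.
In particular, \eqref{eq:criterion} fails if $M$ is not simply connected.
If $M$ is a compact symmetric space, it holds if and only if $M$ is simply connected.
\end{theorem}

The criterion prolongs geodesics beyond $\mu$, whereas $c$ describes their prolongation at the other end.
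We need to know that the two are comparable.
Estimates of this type appear in \citep{fgr}; we give a direct proof.

\begin{lemma}\label{lem:symmetry}
If $M$ is closed, there is $c_0>0$ such that $e(x,y)\geq c_0\min\{1,e(y,x)\}$ for all $y\notin\Cut(x)$.
\end{lemma}

\begin{proof}
The inequalities of Lemma~\ref{lem:envelope} hold at any base point, so we write $\mu$ for $y$.
All constants below depend only on $M$.
Put $w=\log_\mu x$, $\gamma(t)=\exp_\mu(tw)$ and
\begin{equation*}
\delta=\min\{e(\mu,x),\tfrac12,r/\operatorname{diam}M\}.
\end{equation*}
Let $p=\exp_\mu v$ with $\norm v\leq r$, and let $\sigma:[0,1]\to M$ be a minimal geodesic from $p$ to $x$.
Write $a=\sigma'(1)$, $a_0=\gamma'(1)$, $x_-=\exp_x(-\delta a)$ and $x_+=\exp_x(\delta a_0)$.
Since $d(\mu,x_+)=(1+\delta)\norm w$, the triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:broken}
(1+\delta)\norm w^2\leq\frac{d^2(\mu,x_-)}{1-\delta}+\frac{d^2(x_-,x_+)}{2\delta}.
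\end{equation}
By \eqref{eq:semiconcave} at $p$,
\begin{equation*}
d^2(\mu,x_-)\leq(1-\delta)^2\norm a^2-2(1-\delta)\inpr{\log_p\mu}{\sigma'(0)}+C\norm v^2.
\end{equation*}
The function $u\mapsto2\norm u^2+2\norm{u'}^2-Q_x(-u,u')$ is nonnegative.
By \eqref{eq:local}, it vanishes at $u=u'$ and has Hessian at least $I$.
Hence
\begin{equation*}
d^2(x_-,x_+)\leq\delta^2\big(2\norm a^2+2\norm w^2-\tfrac12\norm{a-a_0}^2\big).
\end{equation*}
Substituting these two bounds into \eqref{eq:broken} gives
\begin{equation*}
\norm a^2-\norm w^2\geq2\inpr{\log_p\mu}{\sigma'(0)}+\tfrac\delta4\norm{a-a_0}^2-2C\norm v^2.
\end{equation*}
By the Gauss lemma, $\inpr{\log_p\mu}{\sigma'(0)}=-\inpr v{D\log_\mu(\sigma'(0))}$.
The vectors $\sigma'(0)$ and $w$ are the images of $a$ and $a_0$ under the geodesic flow at time $-1$, which is Lipschitz on compact subsets of $TM$.
So $\norm{D\log_\mu(\sigma'(0))-w}\leq C\norm{a-a_0}$.
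Since $\norm a=d(p,x)$, it follows that
\begin{equation*}
R(v;x)\geq\tfrac\delta4\norm{a-a_0}^2-2C\norm v\norm{a-a_0}-2C\norm v^2\geq-\frac{C'}\delta\norm v^2.
\end{equation*}
Thus $\Gamma(x)\leq C'/\delta$, and the second inequality of Lemma~\ref{lem:envelope} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:geometry}]
By Lemma~\ref{lem:symmetry}, \eqref{eq:criterion} is equivalent to the integrability of $1/e(\mu,x)$.
At $x=\exp_\mu(tu)$ with $t<c(u)$, this function equals $t/(c(u)-t)$.
Let $J(t,u)=\abs{\det D\exp_\mu|_{tu}}$.
In polar coordinates, \eqref{eq:criterion} is therefore equivalent to
\begin{equation*}
\int_{\norm u=1}\int_{c(u)-\eta}^{c(u)}\frac{J(t,u)}{c(u)-t}\,dt\,du<\infty
\end{equation*}
for small $\eta>0$.
If $J(c(u),u)=0$ for all $u$, the integrand is bounded, because $J$ is Lipschitz.
Otherwise $J(c(u),u)>0$ on a nonempty open set of directions, and the inner integral diverges for each of them.

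If $M$ is not simply connected, join two distinct lifts of $\mu$ by a minimal geodesic in the universal cover, of length $L$.
Its projection has no conjugate point before time $L$.
Since it returns to $\mu$ at time $L$, its cut time is at most $L/2$.
So $J(c(u),u)>0$ in this direction.
In a simply connected compact symmetric space, the cut point along every geodesic is its first conjugate point \citep{crittenden}.
\end{proof}

For laws as in Theorem~\ref{thm:geometry} with a nondegenerate mean, all the statements of Theorem~\ref{thm:main} thus hold on $\mathbb S^m$ with $m\geq2$, on $SU(k)$ and on the planar shape spaces $\mathbb{CP}^k$.
They all fail on the circle, on tori, on $SO(k)$ and on $\mathbb{RP}^m$.

\subsection{A random dynamical system on the circle}

The chains of Theorem~\ref{thm:slow} are not explicit, but polynomially slow rates already occur in an elementary system.
Identify the circle, less the antipode of $0$, with $(-\pi,\pi)$.
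Let $\lambda$ be a von Mises law, with density $f(x)$ proportional to $\exp(\kappa\cos x)$ for some $\kappa>0$.
For $\gamma\geq1$, put
\begin{equation*}
a(x)=(1-\abs x/\pi)^\gamma,\qquad\zeta(dx)=\frac{a(x)\lambda(dx)}{\int a\,d\lambda}.
\end{equation*}
Let $\xi=(S,U,V)$ consist of a fair sign $S$, a uniform variable $U$ on $[0,1]$ and a variable $V\sim\zeta$, all independent.
With independent copies $\xi_n$, define
\begin{equation*}
X_{n+1}=G_{\xi_{n+1}}(X_n),\qquad
G_\xi(x)=\begin{cases}V,&U\leq a(x),\\Sx,&U>a(x).\end{cases}
\end{equation*}
This is a symmetrised version of a chain studied by \citet{dmr}.

\begin{theorem}\label{thm:circle}
The law $\lambda$ has the unique Fr\'echet mean $0$, and \eqref{eq:taylor} holds with $H>0$.
If $X_0\sim\lambda$, then $(X_n)$ is a centred chain with $\alpha(k)=O(k^{-1/\gamma})$.
There is $c>0$ such that, for all $A\geq1$,
\begin{equation*}
\liminf_{n\to\infty}P\big(n^{1/(1+\gamma)}\abs{\mu_n}\geq A\big)\geq cA^{-1-1/\gamma}.
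\end{equation*}
Consequently, $\sqrt n\,\mu_n$ has no Gaussian limit if $\gamma=1$, and it is not tight if $\gamma>1$.
\end{theorem}

\begin{proof}
For $0\leq t\leq\pi$, a direct computation gives
\begin{equation}\label{eq:circle}
\tfrac12\big(d^2(t,x)+d^2(-t,x)\big)-x^2=t^2-2\pi\max\{t+\abs x-\pi,0\}.
\end{equation}
Since $\F$ is even, we obtain $\F''(t)=2-4\pi f(\pi-t)$ on $[0,\pi]$ and $\F'(0)=\F'(\pi)=0$.
So $\F'$ is strictly concave on $[0,\pi]$ and positive on $(0,\pi)$, and $\F''(0)>0$.
This proves the first assertion, which also follows from \citep{hh}.

The kernel is $\K h=a\int h\,d\zeta+(1-a)h_{\mathrm e}$, where $h_{\mathrm e}$ is the even part of $h$.
It is self-adjoint on $L^2(\lambda)$, with $0\leq\K\leq I$ and $\K\ell=0$.
We bound the mixing rate by a weak Poincar\'e inequality, as in \citep{rw}.
Let $0\leq h_0\leq1$, $h_k=\K^kh_0$ and $V_k=\operatorname{Var}_\lambda h_k$.
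For every $s>0$,
\begin{equation*}
V_k-V_{k+1}\geq\inpr{h_k}{(I-\K)h_k}\geq\int a\Big(h_k-\int h_k\,d\zeta\Big)^2d\lambda\geq s\big(V_k-\lambda(a<s)\big).
\end{equation*}
Since $\lambda(a<s)\leq Cs^{1/\gamma}$, the choice $s=(V_k/2C)^\gamma$ gives $V_k-V_{k+1}\geq c_1V_k^{1+\gamma}$.
Hence $V_k\leq C'k^{-1/\gamma}$, uniformly in $h_0$.
The Markov property, self-adjointness and the Cauchy--Schwarz inequality now give $\alpha(2k)\leq C'k^{-1/\gamma}$.
In particular, the chain is ergodic.

Put $s=An^{-1/(1+\gamma)}$ and $u=(ns)^{-1/\gamma}\leq s$, with $n$ large.
The cycles between successive draws from $\zeta$ are independent and identically distributed with finite mean length, and $\abs{X_k}$ is constant on each.
A cycle has $\pi-\abs{X_k}\leq u$ and length at least $ns$ with probability at least
\begin{equation*}
c_2u^{1+\gamma}\big(1-(u/\pi)^\gamma\big)^{ns}\geq c_3A^{-1-1/\gamma}/n.
\end{equation*}
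By the law of large numbers for the cycle lengths, the sample contains such a cycle with probability at least $cA^{-1-1/\gamma}-o(1)$.
On this event, \eqref{eq:circle} with $t=2s$ gives
\begin{equation*}
\F_n(\mu_n)-\F_n(0)\leq4s^2-2\pi s^2\leq-s^2.
\end{equation*}
Extend $\F_n$ periodically to $\mathbb R$.
Then $t\mapsto\F_n(t)-t^2$ is concave, and $\mu_n$ minimises $\F_n$, so $\F_n(0)\leq\F_n(\mu_n)+\mu_n^2$.
Therefore $\abs{\mu_n}\geq s$ on the same event.
\end{proof}

\subsection{Confidence regions}

Theorem~\ref{thm:slow} rules out consistent regions that are valid for all centred chains when \eqref{eq:criterion} fails.
When it holds, the classical method of batch means \citep{gi} applies, and neither $H$ nor $\Sigma$ has to be estimated.

Fix an integer $J>m$ and $0<\beta<1$.
Let $\mu_n^{(1)},\dots,\mu_n^{(J)}$ be the sample Fr\'echet means of $J$ consecutive blocks of length $\lfloor n/J\rfloor$.
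Let $V_n$ be the sample covariance, with divisor $J-1$, of the vectors $\log_{\mu_n}\mu_n^{(i)}$.
Let $t_\beta$ be the $(1-\beta)$-quantile of Hotelling's law $\frac{m(J-1)}{J-m}F_{m,J-m}$, and put
\begin{equation*}
\mathcal C_n=\big\{\exp_{\mu_n}v:\ \norm v\leq n^{-1/4},\ J\inpr v{V_n^{-1}v}\leq t_\beta\big\}.
\end{equation*}
If $V_n$ is undefined or singular, set $\mathcal C_n=\{\mu_n\}$.

\begin{corollary}
The region $\mathcal C_n$ is consistent.
Suppose that $\mu$ is nondegenerate and that \eqref{eq:criterion} holds.
Let $(X_k)$ be stationary and ergodic with marginal $\lambda$, and suppose that the finite-dimensional distributions of $t\mapsto n^{-1/2}\sum_{k\leq nt}\ell(X_k)$ converge to those of a Brownian motion with nonsingular covariance.
Then $P(\mu\in\mathcal C_n)\to1-\beta$.
\end{corollary}

\begin{proof}
Consistency follows from the restriction $\norm v\leq n^{-1/4}$.
By stationarity, \eqref{eq:linear} holds in probability for each block.
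Hence the vectors $\sqrt{n/J}\log_\mu\mu_n^{(i)}$ converge jointly to independent centred Gaussian vectors with a common nonsingular covariance.
Jointly with them, $\sqrt{n/J}\log_\mu\mu_n$ converges to their average.
In a smooth orthonormal frame near $\mu$,
\begin{equation*}
\log_pp'=\log_\mu p'-\log_\mu p+O\big(d^2(p,\mu)+d^2(p',\mu)\big).
\end{equation*}
So $J\inpr v{V_n^{-1}v}$, evaluated at $v=\log_{\mu_n}\mu$, converges to Hotelling's law.
Also $\norm{\log_{\mu_n}\mu}\leq n^{-1/4}$ with probability tending to one.
\end{proof}

\section{Conclusions and further directions}

At a nondegenerate mean of a law with finite second moment, the integral in \eqref{eq:criterion} decides whether ergodicity is enough to carry a central limit theorem from the tangent space to the sample Fr\'echet mean.
It also decides whether any consistent procedure has a rate, or positive asymptotic coverage, for all centred chains.
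Theorem~\ref{thm:linear} shows that a finite integral forces the Hessian of the Fr\'echet function to be the average of the individual Hessians.
So whenever the cut locus term of the independent theory is nonzero at a nondegenerate mean, some stationary ergodic sequence with the same marginal satisfies the central limit theorem in the tangent space but not on the manifold.
For simulation on tori or rotation groups, this means that good behaviour of the tangent averages does not by itself certify the accuracy of the Fr\'echet mean.

Two questions remain open.
The rate in Theorem~\ref{thm:mixing} is sharp over the whole class of laws considered there, but a law for which \eqref{eq:criterion} only just fails may tolerate slower mixing, and the exact trade-off is unknown.
Secondly, extendibility makes sense in any geodesic space.
It would be of interest to know whether the criterion persists in Alexandrov spaces, or in the Wasserstein space, where the finite-dimensional correction in Lemma~\ref{lem:decomp} is not available.

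\end{document}
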